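# Minimax Regret for Every Parameter Tying in Exponential Family MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

In a bilinear exponential family MDP, the unknown $p\times q$ matrix lies in a known linear space $\mathcal M$, which encodes zeros, shared entries or symmetries. Existing regret bounds for this model see $\mathcal M$ through its dimension $d$, and grow at least like $d\sqrt T$ over $T$ episodes. We ask what the right rate is for a given $\mathcal M$, and answer the question for every $\mathcal M$. With horizon $H$ and a bounded curvature ratio, the minimax regret is of order $H(\sqrt d+\nu(\mathcal M))\sqrt T$, where $\nu$ is an explicit invariant of the space. This holds up to the square root of a logarithm, once $T$ exceeds a polynomial in $d$. For a sparsity pattern, greedy set cover computes $\nu$ up to a logarithmic factor. For dynamics that commute with a symmetry group, the regret scales as $\sqrt d$. Circulant and triangular Toeplitz matrices have the same size and dimension, yet their rates are $\sqrt{dT}$ and $d\sqrt T$.

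## 1 TIED PARAMETERS IN REINFORCEMENT LEARNING

We study episodic reinforcement learning in the model of Chowdhury, Gopalan and Maillard (2021), where the next state has law

$$P_\theta(ds'|s,a)=\exp\big(\psi(s')^\top M_\theta\varphi(s,a)-Z_{s,a}(\theta)\big)P_0(ds'|s,a),\qquad M_\theta=\sum_{i=1}^d\theta_iA_i. \tag{1}$$

The features $\psi\in\mathbb R^p$ and $\varphi\in\mathbb R^q$, the base kernel $P_0$ and the linearly independent matrices $A_i$ are known. The $A_i$ let a modeller tie entries of $M_\theta$ together. We ask what a particular tying is worth: *which property of the space $\mathcal M=\mathrm{span}(A_1,\dots,A_d)$ determines the regret?*

**Structure in Bandits** With $p=1$ and Gaussian noise, the feedback in (1) is that of a linear bandit, whose minimax regret is $d\sqrt T$ (Rusmevichientong and Tsitsiklis, 2010). Diagonal matrices give semi-bandit feedback. Cortes et al. (2026) consider independent linear bandits observed side by side. Wagenmaker et al. (2021) use experimental design to bound the regret on a given arm set by a Gaussian width, which can be much smaller than $d$. We follow their idea of choosing a design that controls the supremum of the errors.

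**Structure in MDPs** For model (1), Chowdhury et al. (2021) prove regret $\tilde O(dH^2\sqrt T)$. Li et al. (2022) obtain the same order by score matching, and Ouhamma et al. (2023) obtain $\tilde O(\sqrt{d^3H^3T})$ by randomized exploration. Boudart et al. (2026) give minimax bounds for multinomial logistic transitions, again in terms of the number of parameters. The general analysis of Wang et al. (2024) improves the dependence on the horizon. It multiplies an eluder dimension by a metric entropy, and each is of order $d$ already for diagonal matrices.

The closest result is due to Kakade et al. (2020). For Gaussian noise and an unconstrained matrix, they use confidence sets in operator norm to obtain $\tilde O(\sqrt{q(p+q+H)H^3T})$. Li et al. (2022) note that this is smaller than their bound for general families. We know of no earlier work that determines the regret as a function of $\mathcal M$.

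**Learning Model and Assumptions** The agent plays $T$ episodes of length $H$ from a fixed initial state, with known rewards in $[0,1]$. Let $V^\pi_\theta$ be the value of policy $\pi$, and let $\pi^\star$ be optimal for the true parameter $\theta^\star$. The regret is $\mathcal R(T)=\sum_{t\le T}(V_{\theta^\star}^{\pi^\star}-V_{\theta^\star}^{\pi_t})$. As usual, we take policy selections to be measurable.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. For a $q\times q$ matrix $X\succeq0$, define

$$G(X)_{ij}=\operatorname{tr}(A_iXA_j^\top),\qquad\text{so that}\qquad\|\theta\|_{G(X)}^2=\operatorname{tr}(M_\theta XM_\theta^\top).$$

Let $\Phi_{s,a}$ be the matrix of $\theta\mapsto M_\theta\varphi(s,a)$, and let $G_{s,a}=\Phi_{s,a}^\top\Phi_{s,a}=G(\varphi\varphi^\top)$.

**Assumption 1.** *For all $\theta\in\mathbb R^d$ and all $(s,a)$, the covariance of $\psi(s')$ lies between $\alpha I$ and $\beta I$, with $\alpha>0$. The map $\varphi$ is bounded. For a known $X_0\succ0$ and $b\ge1$, we have $\beta\|\theta^\star\|^2_{G(X_0)}\le1$ and $G_{s,a}\preceq b\,G(X_0)$.*

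The conditions of Chowdhury et al. (2021, Theorem 2) correspond to $X_0\propto I$. We put $\kappa=\beta/\alpha$, and rescale $\psi$ and $\theta$ so that $\beta=1$.

**Outline and Contribution** Section 2 defines $\nu(\mathcal M)$ and proves a two-sided design theorem for it. Section 3 gives an algorithm and a lower bound, both of order $H\sqrt{DT}$, where

$$D=d+\nu(\mathcal M)^2.$$

Section 4 computes the examples below. Sections 5 and 6 prove the regret bounds.

| Space $\mathcal M$ | Order of $\sqrt D$ |
|---|---|
| any space | between $\sqrt d$ and $\sqrt d+\min(d,q)$ |
| all $p\times q$ matrices | $\sqrt{q(p+q)}$ |
| sparsity pattern whose greedy cover has steps $g_1,g_2,\dots$ | $\sqrt{d+\sum_i g_i^2}$, up to $\sqrt{1+\log q}$ |
| diagonal, circulant or group-equivariant matrices | $\sqrt d$ |
| lower triangular Toeplitz matrices | $d$ |

## 2 AN INVARIANT OF MATRIX SPACES

For $X\succ0$, let $\mathbf E_X$ denote expectation over $M=M_\theta$ with $\theta\sim\mathcal N(0,G(X)^{-1})$. This is the law of the least-squares error under unit Gaussian noise, for fixed features with Gram matrix $X$. Let $\mathcal Y$ be the set of positive semidefinite $p\times p$ matrices of trace one. Define

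$$S(X,Y)=X^{1/2}\,\mathbf E_X[M^\top YM]\,X^{1/2},\qquad \nu(\mathcal M)=\sup_{X\succ0,\ Y\in\mathcal Y}\operatorname{tr}\sqrt{S(X,Y)}.$$

Equivalently, $S(X,Y)=\sum_iN_i^\top YN_i$ for any Frobenius-orthonormal basis $(N_i)$ of $\mathcal MX^{1/2}$. In particular $0<\nu\le\sqrt{qd}$. We will often use the Cauchy–Schwarz inequality

$$(\operatorname{tr}\sqrt S)^2\le\operatorname{tr}(Q)\operatorname{tr}(Q^{-1}S),\qquad Q\succ0,\ S\succeq0. \tag{2}$$

It is an equality for $Q\propto\sqrt S$ when $S\succ0$. For singular $S$, equality is approached by $Q=\sqrt S+\epsilon I$.

The next theorem is the core of the paper. Part (a) is an operator-norm counterpart of the Kiefer–Wolfowitz theorem. Its first two inequalities bound the column and row variances in the noncommutative Khintchine inequality (Lust-Piquard and Pisier, 1991). Part (b) produces an ellipsoid of features, none of which reduces the error quickly.

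**Theorem 1 (Designs for a matrix space).**

*(a) Let $\mathcal K$ be a nonempty bounded set of symmetric $q\times q$ matrices, all $\succeq cI$ for some $c>0$. There are $X\in\operatorname{conv}\mathcal K$ and $B\succ0$ such that*

$$\mathbf E_X[M^\top M]\preceq B,\qquad\mathbf E_X[MB^{-1}M^\top]\preceq I,\qquad\sup_{X'\in\mathcal K}\operatorname{tr}(BX')\le2D.$$

*(b) There are $X,B\succ0$ with $B^{-1}\preceq5qX$, unit vectors $u_j\in\mathbb R^p$ with probability weights $\omega_j>0$, and $\tau\in[\frac38\nu^2,2\nu^2]$, with the following property. Let $K_j\theta=B^{-1/2}M_\theta^\top u_j$ and $K=\sum_j\omega_jK_j^\top K_j$. Then $\mathbf E_X|K_j\theta|^2=\tau$ for every $j$, and*

$$\operatorname{tr}\big(K\,G(X)^{-1}G(\varphi\varphi^\top)G(X)^{-1}\big)\le3\tau\,\varphi^\top B\varphi\qquad\text{for all }\varphi\in\mathbb R^q. \tag{3}$$

*Proof of (a).* Fix $X\succ0$. The function $\operatorname{tr}(Q^{-1}S(X,Y))$ is convex in $Q\succ0$ and linear in $Y$, and $\mathcal Y$ is compact and convex. By (2) and the minimax theorem, some $Q$ of trace one makes it smaller than $\nu^2+d/2$ for all $Y\in\mathcal Y$. Put

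$$B=(\nu^2+d/2)X^{-1/2}QX^{-1/2}+\mathbf E_X[M^\top M].$$

Since $\mathbf E_X\operatorname{tr}(MXM^\top)=d$, we get

$$\mathbf E_X[M^\top M]\prec B,\qquad\mathbf E_X[MB^{-1}M^\top]\prec I,\qquad\operatorname{tr}(BX)<2D. \tag{4}$$

These conditions are open in $X$ and convex in $B$. A partition of unity therefore gives a continuous map $X\mapsto B(X)$ satisfying (4) on the compact set $\overline{\operatorname{conv}}\,\mathcal K$.

We now use the argument of Hartman and Stampacchia (1966). By Brouwer's theorem, some $X_*$ is the Euclidean projection of $X_*+B(X_*)$ onto this set. Hence $\operatorname{tr}(B(X_*)X')\le\operatorname{tr}(B(X_*)X_*)<2D$ for all $X'\in\mathcal K$. Take $B=B(X_*)$ and any $X\in\operatorname{conv}\mathcal K$ close enough to $X_*$. ∎

*Proof of (b).* We differentiate at a maximizer in the definition of $\nu$, after smoothing the objective and forcing the maximum to exist. Let $r=\nu/(4q)$ and $f(X,Y)=\operatorname{tr}\sqrt{S(X,Y)+r^2I}$. Then $\nu\le\sup f\le5\nu/4$. Consider

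$$\log f(X,Y)^2-\gamma\operatorname{pen}(X),\qquad\operatorname{pen}(X)=\log(\operatorname{tr}X\cdot\operatorname{tr}X^{-1})\ge0.$$

This is invariant under scaling of $X$, and tends to $-\infty$ as a trace-one $X$ becomes singular. So it has a maximizer $(X,Y)$. Choose $\gamma\in(0,\frac1{5q}]$ small enough that $f:=f(X,Y)\ge3\nu/4$. Let $Y=\sum_j\omega_ju_ju_j^\top$ be the spectral decomposition, without zero terms. With $S=S(X,Y)$, set

$$B=f^{-1}X^{-1/2}(S+r^2I)^{1/2}X^{-1/2},\qquad\tau=\operatorname{tr}\big(B^{-1}\mathbf E_X[M^\top YM]\big).$$

Then $\operatorname{tr}(BX)=1$ and $B\succeq(r/f)X^{-1}\succeq X^{-1}/(5q)$. Also, $\tau=f\operatorname{tr}((S+r^2I)^{-1/2}S)$ lies between $f(f-qr)\ge\frac23f^2$ and $f^2$. This gives the stated range of $\tau$.

Keep $B$ fixed and define

$$g(X',Y')=\operatorname{tr}(BX')\operatorname{tr}\Big(B^{-1}\big(\mathbf E_{X'}[M^\top Y'M]+r^2X'^{-1}\big)\Big).$$

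Near $(X,Y)$, for all symmetric arguments, we have $S(X',Y')+r^2I\succ0$. There (2) gives $g\ge f(\cdot,\cdot)^2$, with equality at $(X,Y)$. Both functions are smooth, so their gradients agree at $(X,Y)$. We may thus use $g$ in the first-order conditions.

The condition in $Y'$ says that $Y$ maximizes $\operatorname{tr}(Y'\mathbf E_X[MB^{-1}M^\top])$ over $\mathcal Y$. The maximum is $\tau$, and each $u_ju_j^\top$ must attain it. So $\mathbf E_X|K_j\theta|^2=\tau$.

For the condition in $X'$, note that $\operatorname{tr}(B^{-1}\mathbf E_{X'}[M^\top YM])=\operatorname{tr}(KG(X')^{-1})$. Let $\Gamma$ be the left side of (3). The derivative of $\log g$ in the direction $\varphi\varphi^\top$ is at most $\varphi^\top B\varphi-\Gamma/f^2$. It equals the derivative of $\gamma\operatorname{pen}$, which is

$$\gamma\Big(\frac{|\varphi|^2}{\operatorname{tr}X}-\frac{\varphi^\top X^{-2}\varphi}{\operatorname{tr}X^{-1}}\Big)\ge-\gamma\,\varphi^\top X^{-1}\varphi\ge-\varphi^\top B\varphi.$$

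Hence $\Gamma\le2f^2\varphi^\top B\varphi\le3\tau\,\varphi^\top B\varphi$. ∎

## 3 REGRET MINIMIZATION WITH TIED PARAMETERS

### 3.1 A Design and Elimination Algorithm

The algorithm eliminates policies using designed experiments, as Wagenmaker and Jamieson (2022) do in linear MDPs. In each phase it fits a rough pilot model and chooses a design by Theorem 1(a). It then corrects the pilot on fresh episodes, in the manner of a classical one-step estimator.

Let $y$ be the orthogonal projection of $\psi(s')$ onto the range of $\Phi_{s,a}$. Write $m^\theta_{s,a}$ for its mean and $C^\theta_{s,a}$ for its covariance, viewed as an operator on that range. A subscript $h$ refers to step $h$ of a trajectory. Set

$$\iota=\log\frac{3d(p+q)T}\delta,\qquad\rho=\kappa\big(1+2d\log(1+bTH)+2\iota\big),\qquad\zeta=\frac1{8\kappa\rho\iota},\qquad\lambda=\frac{\zeta^2}\rho,$$

$$\varepsilon_n=H\Big(15\sqrt{\kappa\iota D/n}+\frac{9\rho}{\lambda n}\Big).$$

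---

**Algorithm 1** Exponential Family Design and Elimination (Exp-DE)

Let $\Pi$ be the set of all policies. For $n=1,2,4,\dots$, until $T$ episodes have been played:

1. **Pilot.** For $t=1,\dots,n$:
   - From the first $t-1$ episodes of this phase, form $\Sigma_t=X_0+\sum\varphi\varphi^\top$ and $\Lambda_t=G(\Sigma_t)$. Compute the maximum likelihood estimate $\theta_t$ with penalty $\frac12\|\theta\|^2_{G(X_0)}$.
   - Define the trajectory functional $U_t=\min\{1,\lambda^{-1}\sum_h\operatorname{tr}(\Lambda_t^{-1}G_h)\}$ and $w_t=\sup_{\pi\in\Pi}\mathbb E^\pi_{\theta_t}U_t$.
   - Play a policy $\pi_t\in\Pi$ that attains $w_t$ up to $1/n$.

   Let $(\bar\theta,\Sigma,\Lambda,U,w)$ be these objects at a $t$ that minimizes $w_t$.

2. **Design.** Put $\chi_h=\mathbb 1\{\sum_{j\le h}\operatorname{tr}(\Lambda^{-1}G_j)\le\lambda\}$ and
$$X_\pi=n\,\mathbb E^\pi_{\bar\theta}\sum_h\chi_h\varphi_h\varphi_h^\top+\Sigma/\rho.$$
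Apply Theorem 1(a) to $\{X_\pi:\pi\in\Pi\}$. It returns $B$ and $X=X_\mu$ for a finite mixture $\mu$ of policies in $\Pi$.

3. **Correction.** Play $n$ episodes with policies drawn independently from $\mu$. Summing over them, set
$$\hat\theta=\bar\theta+G(X_\mu)^{-1}\sum_{\text{episodes}}\sum_h\chi_h\Phi_h^\top z_h,\qquad z_h=(C^{\bar\theta}_h)^{-1}(y_h-m_h^{\bar\theta}).$$

4. **Elimination.** Keep the policies with $V^\pi_{\hat\theta}\ge\sup_{\pi'\in\Pi}V_{\hat\theta}^{\pi'}-2\varepsilon_n$.

---

Below, $C$ and $c$ denote positive absolute constants.

**Theorem 2 (Regret bound for Exp-DE).** *Under Assumption 1, for any $\delta\in(0,1]$, with probability at least $1-\delta$,*

$$\mathcal R(T)\le600\,H\sqrt{\kappa\iota DT}+CH\kappa^2\rho^4\iota^3.$$

*The second term is $\tilde O(H\kappa^6d^4)$.*

### 3.2 A Matching Lower Bound

**Theorem 3 (Lower bound for every space).** *Fix any $\mathcal M$, $H\ge3$ and $T\ge D$. There is a model (1) with this $\mathcal M$, finitely many actions, $\alpha=\beta=1$ and $b=27(d+q)$, in which every algorithm has*

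$$\mathbb E\,\mathcal R(T)\ge cH\sqrt{DT}$$

*for some $\theta^\star$ allowed by Assumption 1.*

Take $\delta=1/T$ in Theorem 2, and fix $\kappa\ge1$ and $b\ge27(d+q)$. For $T=\tilde\Omega(\kappa^{11}d^7)$, the minimax regret over all models with space $\mathcal M$ therefore lies between

$$cH\big(\sqrt d+\nu(\mathcal M)\big)\sqrt T\qquad\text{and}\qquad CH\big(\sqrt d+\nu(\mathcal M)\big)\sqrt{\kappa T\log((p+q)T)}.$$

**Remark 1.** The two terms come from the two sides of the bilinear form $u^\top M\varphi$. In the instance that costs $\sqrt d$, nature picks $\varphi$ and the agent picks $u$. In the instance that costs $\nu$, the roles are exchanged.

**Remark 2.** In the hard instances, the features do not depend on $T$, while $X_0$ is proportional to $T$. For $T\ge T_0(\mathcal M)$, we may therefore replace $X_0$ by $\lambda_{\min}(X_0)I$ and take $b=1$. So the characterization also holds for large $T$ under the original normalization $X_0\propto I$.

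**On the Dependency on the Dimensions and the Horizon** For an unconstrained matrix, the leading factor $pq$ of Chowdhury et al. (2021) becomes $\sqrt{q(p+q)}$. This extends the dimension dependence of Kakade et al. (2020) from Gaussian noise to every family satisfying Assumption 1. The factor $H$ is optimal, and the norm bound $b$ appears only in logarithms in the lower-order term.

## 4 EXAMPLES OF TYING STRUCTURES

We use one observation several times. The quantity $\operatorname{tr}\sqrt{\sum_iN_i^\top YN_i}$ is continuous in the span of the $N_i$ and increases with it. For the space $\{uv^\top:v\in F\}$, with $|u|=1$ and $Y=uu^\top$, it equals $\dim F$. Hence:

($*$) If subspaces of $\mathcal M_\epsilon X_\epsilon^{1/2}$ converge to $\{uv^\top:v\in F\}$, then $\liminf\nu(\mathcal M_\epsilon)\ge\dim F$.

### 4.1 General spaces and Gaussian dynamical systems

Let $k=\max_u\dim\{M^\top u:M\in\mathcal M\}$ be the largest number of parameters that affect a single linear output.

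**Corollary 1 (General spaces).** *We have $\nu\le\min\{d,q,2k\}$, and $\nu=q$ for the space of all matrices. Over invertible $L$, we have $k\le\sup_L\nu(L\mathcal M)\le2k$.*

For the dynamics $s'=M\varphi(s,a)+\mathcal N(0,\Sigma)$ with known $\Sigma$, whitening replaces $\mathcal M$ by $\Sigma^{-1/2}\mathcal M$. So $k$ is the invariant for the worst noise covariance. The corollary also shows that $D$ is of order $d$ whenever $d$ is at least of order $q^2$, as it is for symmetric matrices.

*Proof.* For a unit vector $u$, the map $T_u:N\mapsto N^\top u$ is a contraction on $\mathcal MX^{1/2}$, and $S(X,uu^\top)=T_uT_u^*$. Thus $S\preceq I$ and $\nu\le q$. For the space of all matrices, $S=I$.

Next, $\operatorname{tr}\sqrt S$ is the nuclear norm of the matrix obtained by stacking the blocks $Y^{1/2}N_i$. Each block has nuclear norm at most $\|Y^{1/2}\|_F\|N_i\|_F=1$. So $\nu\le d$.

Let $T_{u_0}$ have rank $k$ and range $F$. As in Flanders (1962), every $T_u$ maps $\ker T_{u_0}$ into $F$, since otherwise $T_{u_0+\epsilon u}$ would have rank above $k$ for small $\epsilon\ne0$. Choose $d-k$ of the $N_i$ in this kernel. Their stack has rank at most $k$ and operator norm at most one. The remaining $k$ blocks contribute at most $k$. Hence $\nu\le2k$.

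The number $k$ is the same for $L\mathcal M$. For the lower bound, apply ($*$) with $X=I$ to the image of a complement of $\ker T_{u_0}$ under $L=u_0u_0^\top+\epsilon I$. ∎

### 4.2 Sparsity patterns

Suppose that row $j$ may be nonzero only on a set $E_j\subseteq[q]$, so $d=\sum_j|E_j|$. This describes a network with a known dependency graph. Cover $\bigcup_jE_j$ greedily, each time choosing a set with the most uncovered elements. Let $g_i\ge1$ be the number of new elements covered at step $i$.

**Corollary 2 (Sparsity patterns).** *We have $\sum_ig_i^2\le\nu^2\le(1+\log q)\sum_ig_i^2$.*

For example, the diagonal together with one full row has rate $d\sqrt T$. The transposed pattern has rate $\sqrt{dT}$, up to logarithms.

*Proof.* Here $S=\sum_jY_{jj}P_j$, where $P_j$ is the orthogonal projector onto $X^{1/2}\mathbb R^{E_j}$. For the lower bound, take $X=I$ and a diagonal $Y$ with weight $g_i^2/\sum_lg_l^2$ on the $i$-th chosen row. Then $S$ is diagonal, and the $g_i$ entries covered at step $i$ are at least this weight. Summing square roots gives the claim.

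The upper bound adapts the usual analysis of greedy set cover (Chvátal, 1979). Let $F_i$ be the sum of the ranges of the first $i$ chosen projectors. Let $Q_i$ project onto the orthogonal complement of $F_{i-1}$ in $F_i$, which has dimension $g_i$. The last $F_i$ contains the range of $S$, and we work inside it.

Fix $j$. By the greedy rule, the range of $P_j$ has dimension at most $g_i$ modulo $F_{i-1}$. Hence $t_i:=\sum_{l\ge i}\operatorname{tr}(Q_lP_j)\le g_i$. With $Q=\sum_ig_iQ_i$,

$$\operatorname{tr}(Q^{-1}P_j)=\sum_i\frac{t_i-t_{i+1}}{g_i}\le\int_0^q\frac{dt}{\max(1,t)}=1+\log q.$$

Since $\operatorname{tr}Q=\sum_ig_i^2$, inequality (2) concludes the proof. ∎

### 4.3 Symmetries and convolutions

**Corollary 3 (Weight sharing).** *If $p=q$ and $\mathcal M$ contains $I$ and is closed under products and transposition, then $\nu\le\sqrt d$. If $\mathcal M$ is the space of lower triangular Toeplitz $d\times d$ matrices, then $\nu=d$.*

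The first case includes the matrices that commute with any given group of orthogonal matrices. In particular, it includes diagonal and circulant matrices. Periodic convolutions are thus as easy as a $d$-dimensional space can be, and causal convolutions are as hard as one can be.

*Proof.* Fix $X\succ0$, and let $\Xi$ be its orthogonal projection onto $\mathcal M$. Then $\Xi$ is symmetric, and $\operatorname{tr}(AX)=\operatorname{tr}(A\Xi)$ for all $A\in\mathcal M$. Taking $A$ to be a spectral projector of $\Xi$ shows that $\Xi\succ0$. Put $J=\Xi^{-1/2}X^{1/2}$, and let $(N_i)$ be an orthonormal basis of $\mathcal M$. The same identity shows that $(N_iJ)$ is an orthonormal basis of $\mathcal MX^{1/2}$.

The matrix $\Omega=\sum_iN_iN_i^\top\in\mathcal M$ has trace $d$, and it is positive definite because $I\in\mathcal M$. It commutes with every $A\in\mathcal M$, since

$$A\Omega=\sum_{i,j}\langle AN_i,N_j\rangle N_jN_i^\top=\sum_jN_j(A^\top N_j)^\top=\Omega A.$$

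For $Q=J^\top\Omega J$, we get $\operatorname{tr}Q=d$ and $\operatorname{tr}(Q^{-1}S)=\operatorname{tr}(Y\sum_iN_i\Omega^{-1}N_i^\top)=1$. Now apply (2).

In the Toeplitz case, $\mathcal M$ is spanned by $A_i=\sum_{l\le d-i}e_{l+i}e_l^\top$ for $0\le i<d$. With $X^{1/2}=\operatorname{diag}(\epsilon^{-1},\dots,\epsilon^{-d})$, we have $\epsilon^{d-i}A_iX^{1/2}\to e_de_{d-i}^\top$ as $\epsilon\to0$. By ($*$) and Corollary 1, $\nu=d$. ∎

The Toeplitz instance uses features of very unequal scales, so the threshold $T_0(\mathcal M)$ of Remark 2 can be large for it.

## 5 PROOF OF THEOREM 2

Fix a completed phase, so that $2n\le T$.

As a function of the natural parameter $\Phi_{s,a}\theta$, the log-partition function has Hessian $C^\theta_{s,a}$, which lies between $I/\kappa$ and $I$. Hence $y-m^\theta_{s,a}$ is 1-sub-Gaussian under every $\theta$. Its third absolute moments along unit vectors are at most $6\sqrt{\pi/2}<8$. The third derivative is the third central moment, so by Hölder's inequality the Hessian is 8-Lipschitz in operator norm.

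**Step 1: Change of Measure** Given $\Lambda\succ0$, define $\chi_h$ as in the algorithm. It is known before transition $h$, and

$$\sum_h\chi_hG_h\preceq\lambda\Lambda. \tag{5}$$

The *stopped trajectory* is the trajectory cut just before the first transition with $\chi_h=0$. Put $\sigma=2\zeta\sqrt\iota\le1/(4\rho)$. Suppose that $\|\theta-\theta'\|_\Lambda^2\le\rho$. We claim that every $[0,1]$-valued function $F$ of the stopped trajectory satisfies

$$\mathbb E^\pi_{\theta'}F\le e^\sigma\,\mathbb E^\pi_\theta F+1/n. \tag{6}$$

Let $\ell$ be the log-likelihood ratio of $\theta'$ to $\theta$ on the stopped trajectory. For $r\ge0$, its $h$-th increment has conditional log moment generating function at most $\frac{r^2}2\chi_h|\Phi_h(\theta-\theta')|^2$ under $\theta$. By (5), $\mathbb E_\theta e^{r\ell}\le e^{r^2\zeta^2/2}$. With $r=\sqrt\iota/\zeta\ge8$,

$$\mathbb P_{\theta'}(\ell>\sigma)\le e^{-r\sigma}\mathbb E_\theta e^{(r+1)\ell}\le e^{-2\iota+\iota}\le1/n.$$

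This proves (6).

**Step 2: Accuracy of the Pilot** We first use the mixture argument of Chowdhury et al. (2021, Theorem 1). Let $L_t$ be the penalized negative log-likelihood, so that $\Lambda_t/\kappa\preceq\nabla^2L_t\preceq\Lambda_t$. Average the likelihood ratio against $\theta^\star$ over the prior $\mathcal N(0,\Lambda_1^{-1})$. The result is a nonnegative martingale of mean one. By the upper bound on the Hessian, it is at least

$$\exp\big(L_t(\theta^\star)-L_t(\theta_t)-\tfrac12\big)\det(\Lambda_1^{-1}\Lambda_t)^{-1/2}.$$

We have $\log\det(\Lambda_1^{-1}\Lambda_t)\le d\log(1+bTH)$. Ville's inequality and the lower bound on the Hessian now give $\|\theta_t-\theta^\star\|^2_{\Lambda_t}\le\rho$ for all $t$, except with probability $e^{-\iota}$.

The functional $U_t$ depends only on the trajectory stopped according to $\Lambda_t$. So (6) gives $w_t\le2\mathbb E^{\pi_t}_{\theta^\star}U_t+2/n$.

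Let $\hat U_t$ be the realized value of $U_t$. Since $e^{-u}\le1-u/2$ on $[0,1]$, the process $\exp\sum_t(\frac12\mathbb E^{\pi_t}_{\theta^\star}U_t-\hat U_t)$ is a supermartingale. Thus $\sum_t\mathbb E^{\pi_t}_{\theta^\star}U_t\le2\sum_t\hat U_t+2\iota$, except with probability $e^{-\iota}$. Moreover,

$$\lambda\hat U_t\le\min\{1,\operatorname{tr}(\Lambda_t^{-1}(\Lambda_{t+1}-\Lambda_t))\}\le2\log\det(\Lambda_t^{-1}\Lambda_{t+1}).$$

Summing over $t$ and writing $\Delta=\theta^\star-\bar\theta$, we obtain

$$\|\Delta\|_\Lambda^2\le\rho,\qquad w\le\frac{4\rho}{\lambda n}. \tag{7}$$

From now on, we condition on a pilot that satisfies (7).

**Step 3: Comparing Gram Matrices** For an active policy or a mixture $\pi$ of active policies, let

$$G_\pi=G(X_\pi),\qquad G^\star_\pi=n\,\mathbb E^\pi_{\theta^\star}\sum_h\chi_hG_h.$$

Apply (6) in both directions to $F=v^\top(\sum_h\chi_hG_h)v/(\lambda v^\top\Lambda v)$. Since $e^\sigma\le1+2\sigma$ and $\lambda\Lambda\preceq\zeta^2G_\pi\preceq\sigma G_\pi$, this gives

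$$-3\sigma G_\pi\preceq G_\pi^\star+\Lambda/\rho-G_\pi\preceq3\sigma G_\pi,\qquad\text{and hence}\qquad G^\star_\pi\preceq2G_\pi. \tag{8}$$

Also, $\sum_h\chi_h|\Phi_h\Delta|^2\le\rho\sum_h\chi_h\operatorname{tr}(\Lambda^{-1}G_h)\le\rho\lambda U$. By (7),

$$\|\Delta\|^2_{G_\pi}\le n\rho\lambda w+1\le5\rho^2. \tag{9}$$

**Step 4: Bias and Variance of the Correction** Write $G=G_\mu$. Expectations in this step are under $\theta^\star$ and $\mu$. Let $W=G^{-1/2}\sum_h\chi_h\Phi_h^\top z_h$. Then

$$G^{1/2}(\hat\theta-\theta^\star)=W_1+\dots+W_n-G^{1/2}\Delta,$$

where the $W_i$ are independent copies of $W$. For a unit vector $v$, put $I_v=\sum_h\chi_h|\Phi_hG^{-1/2}v|^2$. By (5) and (8), $I_v\le\zeta^2$ and $n\mathbb EI_v\le2$.

Decompose $z_h=\Phi_h\Delta+r_h+\xi_h$, where $\xi_h=(C_h^{\bar\theta})^{-1}(y_h-m_h^{\theta^\star})$. When $\chi_h=1$, we have $|\Phi_h\Delta|\le\zeta\le1/(8\kappa)$. The Lipschitz bound on the Hessian then gives

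$$|r_h|\le4\kappa|\Phi_h\Delta|^2\le\frac{|\Phi_h\Delta|}{2\rho},\qquad C_h^{\theta^\star}\preceq2C_h^{\bar\theta}.$$

So $\xi_h$ is conditionally centered, has covariance at most $2\kappa I$, and is sub-Gaussian with variance proxy $\kappa^2$.

*Bias.* We have

$$n\mathbb EW-G^{1/2}\Delta=G^{-1/2}(G^\star_\mu+\Lambda/\rho-G)\Delta-G^{-1/2}\Lambda\Delta/\rho+nG^{-1/2}\mathbb E\sum_h\chi_h\Phi_h^\top r_h.$$

By (8) and (9), the first term has norm at most $3\sigma\sqrt5\rho<2$. The second has norm at most one, because $\Lambda/\rho\preceq G$. By Cauchy–Schwarz, the third has norm at most $\sqrt2\,\|\Delta\|_{G_\mu^\star}/(2\rho)\le\sqrt5$. The bias therefore has norm at most 6.

*Variance.* Write $W=W'+W''$, where $W'$ collects the terms in $\xi_h$. Then $\mathbb E\langle v,W'\rangle^2\le2\kappa\,\mathbb EI_v$. By Cauchy–Schwarz, $\langle v,W''\rangle^2\le4\zeta^2I_v$. Hence

$$n\,\mathbb E[WW^\top]\preceq9\kappa I.$$

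*Size.* Each coordinate of $W'$ is sub-Gaussian with variance proxy $\kappa^2\zeta^2$, and $\rho\ge d$. So, except with probability $2de^{-\iota}$,

$$|W|\le\kappa\zeta\sqrt{2d\iota}+2\zeta^2\le\iota^{-1/2}.$$

Let $\tilde W=W\mathbb 1\{|W|\le\iota^{-1/2}\}$. Then $W_i=\tilde W_i$ for all $i$, except with probability $2dne^{-\iota}\le1$. By Cauchy–Schwarz, $n|\mathbb EW-\mathbb E\tilde W|\le3\sqrt\kappa$.

**Step 5: Concentration in Operator Norm** Define the linear map $\mathcal L(v)=M_{G^{-1/2}v}B^{-1/2}$. For a standard Gaussian $v$, Theorem 1(a) says that

$$\mathbb E[\mathcal L(v)^\top\mathcal L(v)]\preceq I,\qquad\mathbb E[\mathcal L(v)\mathcal L(v)^\top]\preceq I.$$

For any random $v$, both left sides are monotone linear functions of $\mathbb E[vv^\top]$. In particular, $\|\mathcal L(v)\|\le|v|$ for every $v$.

We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6). Let $Z_i$ be independent centered $p\times q$ matrices with $\|Z_i\|\le r$, and suppose that $\sum_i\mathbb EZ_iZ_i^\top$ and $\sum_i\mathbb EZ_i^\top Z_i$ have norm at most $v_0$. Then

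$$\mathbb P\Big(\Big\|\sum_iZ_i\Big\|\ge t\Big)\le(p+q)\exp\Big(-\frac{t^2}{2v_0+2rt/3}\Big).$$

Take $Z_i=\mathcal L(\tilde W_i-\mathbb E\tilde W)$, $r=2\iota^{-1/2}$, $v_0=9\kappa$ and $t=6\sqrt{\kappa\iota}$. The right side is at most $(p+q)e^{-\iota}$. Together with Step 4, this gives

$$\|M_{\hat\theta-\theta^\star}B^{-1/2}\|\le6\sqrt{\kappa\iota}+3\sqrt\kappa+6\le15\sqrt{\kappa\iota}.$$

Consequently, for all active policies simultaneously,

$$\|\hat\theta-\theta^\star\|^2_{G_\pi}\le225\kappa\iota\operatorname{tr}(BX_\pi)\le450\kappa\iota D. \tag{10}$$

**Final Step** Fix an active policy $\pi$. By the chain rule, the KL divergence of the stopped trajectory law under $\theta^\star$ from that under $\hat\theta$ is at most $\|\hat\theta-\theta^\star\|^2_{G^\star_\pi}/(2n)$. By (8), (10) and Pinsker's inequality, their total variation distance is at most $15\sqrt{\kappa\iota D/n}$.

Since $\mathbb 1\{\chi_H=0\}\le U$, (6) and (7) show that the true trajectory is cut with probability at most $2w+1/n\le9\rho/(\lambda n)$. Couple the two stopped trajectories optimally. When they agree and are not cut, the returns agree. Hence $|V^\pi_{\hat\theta}-V^\pi_{\theta^\star}|\le\varepsilon_n$.

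The phase fails with probability at most $(2+2dn+p+q)e^{-\iota}\le\delta n/T$, and these probabilities sum to at most $\delta$. If no phase fails, $\pi^\star$ is never eliminated, and every survivor of phase $n$ is $4\varepsilon_n$-optimal. The next phase has at most $4n$ episodes. Therefore

$$\mathcal R(T)\le2H+16\sum_{n=1,2,4,\dots;\ n\le T/2}n\varepsilon_n\le600H\sqrt{\kappa\iota DT}+2H+144H\frac\rho\lambda\log_2T.$$

Since $\rho/\lambda=64\kappa^2\rho^4\iota^2$, the theorem follows. ∎

## 6 PROOF OF THEOREM 3

We use a Gaussian prior, as Rusmevichientong and Tsitsiklis (2010) do for linear bandits. The new difficulty is that the agent sees all $p$ outputs, and tied entries let one output reveal another. Theorem 1(b) controls this effect.

**Step 1: The Model** A state consists of a label from a finite set and a vector $y\in\mathbb R^p$, and $\psi$ returns $y$. Under $P_0$, the next label has a known law and the next vector is an independent standard Gaussian. Under $P_\theta$, the next vector is therefore $\mathcal N(M_\theta\varphi,I)$, and $\alpha=\beta=1$.

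The first transition draws a label $j$ with probability $\omega_j$. The agent then picks an action $x$ from a finite $\frac12$-net of a unit sphere. This action has feature $\varphi_{j,x}$ and leads to a state $((j,x),y)$. There the reward is $\mathbb 1\{u_{j,x}^\top y>0\}$ for a unit vector $u_{j,x}$, and absorbing labels repeat this reward until the episode ends. All other features are zero. The return is thus $H-2$ times the indicator of success.

In both instances below, $u_{j,x}^\top M_\theta\varphi_{j,x}=x^\top K_j\theta$ for some matrices $K_j$. Let $K=\sum_j\omega_jK_j^\top K_j$ and $c_0=1/3600$. We draw $\theta\sim\mathcal N(0,G_0^{-1})$ with $G_0=G(n_0X)$. We will arrange that, for some $\epsilon\le1$, all $j$ and all available features $\varphi$,

$$\mathbb E|K_j\theta|^2=\epsilon^2,\qquad T\operatorname{tr}\big(KG_0^{-1}G(\varphi\varphi^\top)G_0^{-1}\big)\le c_0\epsilon^2. \tag{11}$$

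**Step 2: Bayesian Regret** Consider any algorithm and any episode. Let $\hat G$ be the sum of $G(\varphi\varphi^\top)$ over the features used in earlier episodes. The posterior is Gaussian, with covariance

$$(G_0+\hat G)^{-1}\succeq G_0^{-1}-G_0^{-1}\hat GG_0^{-1}.$$

By the law of total variance, the posterior mean $\tilde\theta$ satisfies $\mathbb E[\tilde\theta\tilde\theta^\top]\preceq G_0^{-1}\mathbb E[\hat G]G_0^{-1}$. So (11) gives $\sum_j\omega_j\mathbb E|K_j\tilde\theta|^2\le c_0\epsilon^2$.

The new label $j$ is independent of $\theta$ and of the past. Given the past, $j$ and $x$, the variable $u_{j,x}^\top y$ is Gaussian with mean $x^\top K_j\tilde\theta$ and variance at least one. The agent therefore succeeds with probability at most

$$\frac12+\frac1{\sqrt{2\pi}}\sum_j\omega_j\mathbb E|K_j\tilde\theta|\le\frac12+\frac\epsilon{120}.$$

An agent who knows $\theta$ can ensure $x^\top K_j\theta\ge|K_j\theta|/2$. Since $K_j\theta$ is Gaussian, $\mathbb E|K_j\theta|^4\le3\epsilon^4$. The Paley–Zygmund inequality gives $\mathbb P(|K_j\theta|\ge\epsilon/2)\ge3/16$. The standard Gaussian mass of $[0,\epsilon/4]$ is at least $\epsilon/11$. So the optimal success probability is, on average, at least $\frac12+\frac{3\epsilon}{176}\ge\frac12+\frac\epsilon{60}$. The gap is at least $\epsilon/120$ in every episode.

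It remains to enforce the norm bound. Put $X_0=n_0X/(240^2d)$. By Markov's inequality, $\|\theta\|_{G(X_0)}>1$ with probability at most $240^{-2}$. For fixed $\theta$ and $j$, the success probabilities of two actions differ by at most $|K_j\theta|$. By Cauchy–Schwarz, the excluded parameters contribute at most $\epsilon/240$ to the gap. Hence some $\theta^\star$ with $\|\theta^\star\|_{G(X_0)}\le1$ has

$$\mathbb E\,\mathcal R(T)\ge(H-2)T\epsilon/240. \tag{12}$$

**Step 3: The Agent Picks the Output** Take $X=I$ and $n_0=T/(c_0d)$. The matrix $\mathbf E_I[M^\top M]$ has trace $d$. Write its spectral decomposition as $d\sum_j\omega_jv_jv_j^\top$, with $\omega_j>0$. Set

$$\varphi_{j,x}=\varphi_j=v_j/\sqrt{d\omega_j},\qquad u_{j,x}=x\in\mathbb R^p,\qquad K_j\theta=M_\theta\varphi_j.$$

Then $\operatorname{tr}(G(I)^{-1}G(\varphi_j\varphi_j^\top))=\mathbf E_I|M\varphi_j|^2=1$. Every matrix in $\mathcal M$ vanishes on the orthogonal complement of the $v_j$, so $K=G(I)/d$. Thus (11) holds with $\epsilon^2=1/n_0=c_0d/T$. Moreover,

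$$G(\varphi_j\varphi_j^\top)\preceq G(I)=\frac{16d^2}TG(X_0)\preceq16d\,G(X_0),$$

so Assumption 1 holds. By (12), the regret is at least $cH\sqrt{dT}$.

**Step 4: The Agent Picks the Input** Take $X,B,u_j,\omega_j,K_j$ and $\tau$ from Theorem 1(b). Set

$$u_{j,x}=u_j,\qquad\varphi_{j,x}=B^{-1/2}x\quad(x\in\mathbb R^q),\qquad n_0=3T/c_0.$$

The first part of (11) holds with $\epsilon^2=\tau/n_0\in[c_0\nu^2/(8T),1]$. By (3), the left side of the second part is at most $3\tau T/n_0^2=c_0\epsilon^2$. Moreover,

$$\varphi_{j,x}\varphi_{j,x}^\top\preceq B^{-1}\preceq5qX=\frac{80qd}{3T}X_0\preceq27qX_0,$$

so Assumption 1 holds. By (12), the regret is at least $cH\nu\sqrt T$.

**Final Step** Use the instance of Step 3 if $d\ge\nu^2$, and that of Step 4 otherwise. ∎

## 7 CONCLUDING REMARKS

The number of parameters determines the regret of a bilinear exponential family MDP only up to a factor $\sqrt d$. The invariant $\nu(\mathcal M)$ accounts for that factor, for every way of tying the entries.

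Several questions remain open. Our bounds match only after a burn-in that is polynomial in $d$, and we do not know whether any burn-in is needed. They differ by $\sqrt\kappa$ for poorly conditioned families. The hard instances let $P_0$ depend on $(s,a)$, as the original model allows, so more restricted models may have smaller regret. Finally, Exp-DE optimizes over sets of policies and is not computationally efficient, and we do not know the complexity of approximating $\nu$ for a general space.
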